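# From Dissipativity to Contracts: The Sharp Limit of Additive Barrier Certificates on Homogeneous Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional data-driven methods certify a network by adding local storage functions. Typically, the resulting barrier certificate is only required to exclude the event that *all* subsystems are unsafe at once. We determine how far this approach can go when *no* subsystem may become unsafe. Consider $N$ identical, identically coupled subsystems under a common decentralized controller. Fix the regions of interest, the decay rate, and bounds on the degree of the topology and on the speed. We prove that every continuously differentiable additive certificate yields a worst-case assume-guarantee contract once the coupling is weakened by a fraction $O\big((\ln\ln N/\ln N)^{2/(q+1)}\big)$, where $q$ is the rank of the coupling. For every $q$, we construct rings of polynomial subsystems, depending on $N$, that attain this order. For a skew-symmetric ring observed through noisy data, we find the exact asymptotics of the noise level that additive certificates with a fixed decay rate tolerate. This level tends to zero, even when the data guarantee safety at a constant noise level.

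## 1 Introduction

Barrier certificates prove safety by separating the trajectories of a system from its unsafe states with a level set (Prajna & Jadbabaie 2004). For a large network, a standard way to obtain one is to add storage functions of the subsystems. Dissipativity theory gives conditions under which the sum decreases (Arcak et al. 2016). These conditions exploit cancellations in the interconnection, so they can hold at every network size in cases where small-gain conditions fail.

Akbarzadeh, Nejati & Lavaei (2024) developed this approach for unknown polynomial subsystems. They compute a quadratic storage function and a decentralized controller from one noisy trajectory per subsystem, and they add the storage functions to obtain a *control barrier certificate* (CBC). They also note that their compositional condition can hold regardless of the number of subsystems, for instance under skew-symmetric coupling.

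Their unsafe set is the Cartesian product of the local unsafe sets. The certified property is therefore that at least one subsystem is safe at each time. In all six of their benchmarks, the ratio of the initial level to the unsafe level exceeds $0.96$, so the reported levels allow 96% of the subsystems to be unsafe together. The same product appears in later additive frameworks based on small-gain reasoning (Akbarzadeh et al. 2025) and on neural storage functions (Alavi et al. 2026). It is natural to ask whether richer storage functions can protect every subsystem and still retain the advantage of dissipativity.

The baseline for this question is *assume-guarantee* reasoning, in which each subsystem stays in a safe set whatever its neighbors do within theirs (Chen et al. 2019, Saoud et al. 2021). Such a contract protects every subsystem but ignores all cancellations. The closest converse results that we know of stay on one side of this comparison. Jokić & Nakić (2019) recover dissipativity from an additive Lyapunov function for linear networks on acyclic graphs. Cherkaoui Dekkaki et al. (2026) recover local invariance from an invariant set that is already a product. Sum- and max-separable Lyapunov functions are compared by Dirr et al. (2015), but for monotone systems.

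**Key contributions.** We pass from additive certificates to contracts without linearity or monotonicity, and we find the order of the loss. The regions of interest, the decay rate, and the bounds on degree and speed are fixed throughout.

- For homogeneous networks, an additive CBC that protects all $N$ subsystems yields a contract after the coupling is weakened by $O((\ln\ln N/\ln N)^{2/(q+1)})$ (Theorem 3.4). For heterogeneous networks, any fixed weakening suffices after a vanishing fraction of the subsystems is deleted (Theorem 3.6).
- The homogeneous bound is attained for every $q$, including its iterated logarithm, by polynomial subsystems that depend on $N$ (Theorem 4.1).
- On a skew-symmetric ring of scalar subsystems, we determine the noise level tolerated by additive CBCs, with its leading constant (Theorem 5.1).

## 2 Problem formulation

### 2.1 Notation

The Euclidean norm is $\|\cdot\|$, and $\mathbb B$ is the closed unit ball of the space in question. The convex hull of $K$ is $\operatorname{co}K$, and sums of sets are Minkowski sums. We write $t_+=\max\{t,0\}$, and $[x_1;\dots;x_N]$ for a stacked vector. A finite set $P$ has $|P|$ elements. Invariance always means forward invariance.

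### 2.2 Individual subsystems

We use the subsystems of Akbarzadeh et al. (2024),
$$\dot x_i=A_i\mathcal R_i(x_i)+B_iu_i+D_iw_i,\qquad x_i,w_i\in\mathbb R^n .$$
Here $\mathcal R_i$ is a vector of nonconstant monomials, $D_i$ is known, and $A_i,B_i$ are unknown. Let $\mathcal X_i^1,\mathcal N_i,\mathcal U_i,\mathcal W_i$ collect samples of $\dot x_i,\mathcal R_i(x_i),u_i,w_i$, the first of them noisy. Given a noise bound $\Psi_i$, a pair $(A,B)$ is *consistent* with the data if
$$\Phi\Phi^\top\preceq\Psi_i\Psi_i^\top,\qquad \Phi=\mathcal X_i^1-A\mathcal N_i-B\mathcal U_i-D_i\mathcal W_i .$$
A decentralized controller $u_i=F_i(x_i)x_i$ turns the consistent pairs into a family of closed-loop vector fields. Only this family matters below.

**Definition 2.1.** A *closed-loop subsystem* consists of a matrix $D_i$ and a nonempty family $\mathcal F_i$ of locally Lipschitz maps $\mathbb R^n\to\mathbb R^n$ that vanish at the origin. It evolves as
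$$\dot x_i=f_i(x_i)+D_iw_i,\qquad f_i\in\mathcal F_i .$$

### 2.3 Interconnected networks

**Definition 2.2.** A *network* consists of $N$ closed-loop subsystems coupled by $w_i=\sum_jM_{ij}x_j$, where $M\in\mathbb R^{N\times N}$ has zero diagonal. If $M_{ij}\ne0$, then $j$ is a *neighbor* of $i$, and there is a *link* from $j$ to $i$.

The network is *homogeneous* if all subsystems share the same $(\mathcal F,D)$ and the nonzero entries of each row of $M$ form, up to order, a sublist of one list $a_1,\dots,a_d$. A subsystem is *incomplete* if its sublist is proper. The number of incomplete subsystems is $N_0$.

A directed ring has $N_0=0$. A directed line and a binary tree have $N_0=1$.

Each subsystem has the compact state set $X$, with disjoint compact initial and unsafe sets $X_0,X_a\subseteq X$. The safe set is $X_s=X\setminus X_a$. The following assumption is in force throughout.

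**Assumption 2.3.** There are constants $r,R,V>0$ and integers $\Delta,q\ge1$ such that:

1. $r\mathbb B\subseteq X_0$ and $X_s+r\mathbb B\subseteq X\subseteq R\mathbb B$.
2. Each row and each column of $M$ has at most $\Delta$ nonzero entries, and $\operatorname{rank}D_i\le q$.
3. $\|f_i(x_i)+D_iw_i\|\le V$ for all $i$, all $f_i\in\mathcal F_i$ and all $x\in X^N$.

The first item counts a boundary layer of $X$ as unsafe, which is natural because a certificate says nothing outside $X$. It also implies that $X_s$ is open.

### 2.4 Additive barrier certificates and contracts

**Definition 2.4.** Let $P\subseteq\{1,\dots,N\}$ and $1\le k\le|P|$. Let $\mathcal B(x)=\sum_i\mathcal S_i(x_i)$ be nonnegative on $X^N$, with each $\mathcal S_i$ continuously differentiable near $X$. Then $\mathcal B$ is an *additive CBC* for $(P,k)$, with decay rate $\lambda>0$, if there is $\eta>0$ such that
$$\mathcal B(x)\le\eta\quad\text{for }x\in X_0^N,\tag{2.1a}$$
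$$\mathcal B(x)>\eta\quad\text{if }x_i\in X_a\text{ for at least }k\text{ indices }i\in P,\tag{2.1b}$$
$$\mathsf L\mathcal B(x)\le-\lambda\mathcal B(x)\quad\text{if }\mathcal B(x)\le\eta.\tag{2.1c}$$
Here $x\in X^N$, $\mathsf L$ is the derivative along the network, and (2.1c) must hold for every choice of $f_i\in\mathcal F_i$. The CBC is *full* if $|P|=N$ and $k=1$.

Such a CBC proves that fewer than $k$ subsystems in $P$ are unsafe at any time. The certificates of Akbarzadeh et al. (2024) satisfy this definition with $|P|=k=N$. Definition 2.4 prescribes no supply rate and no form for the storage functions, which may differ between subsystems.

The origin is an equilibrium in $X_0^N$, so (2.1c) gives $\mathcal B(0)=0$. After subtracting $\mathcal S_i(0)$ from each $\mathcal S_i$, we may therefore assume
$$\mathcal S_i\ge0\text{ on }X,\qquad \mathcal S_i(0)=0,\qquad\nabla\mathcal S_i(0)=0.\tag{2.2}$$

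**Definition 2.5.** A *contract of strength* $\theta\ge0$ is a family of compact sets $X_0\subseteq K_i\subseteq X_s$ such that $K_i$ is invariant for
$$\dot x=f(x)+\theta D_iw$$
for every $f\in\mathcal F_i$ and every constant $w\in\sum_jM_{ij}\operatorname{co}K_j$.

Invariance extends to piecewise constant inputs by concatenation. Sampling and holding the internal inputs, and passing to the limit, shows that $\prod_iK_i$ is invariant for the network with coupling $\theta M$. Since $0\in K_j$, a contract of strength $\theta$ also has every smaller strength.

> **Problem 2.6.** Suppose that a network admits a full additive CBC. What is the largest $\theta$ for which it must admit a contract of strength $\theta$?

The gap $1-\theta$ measures how much coupling an additive certificate can tolerate beyond worst-case reasoning.

## 3 Construction of contracts from additive CBCs

In this section, $\mathcal B$ is an additive CBC for $(P,k)$. Fix $\varepsilon\in(0,1/2)$ and set
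$$h=r\varepsilon,\qquad Q=1+\frac{\Delta V}{\lambda h},\qquad J=q\,2^{q+1}\Big(\frac Rh\Big)^{(q+1)/2}.$$

The first lemma shows that neighbors with storage at most $e$ cannot push a subsystem through the level $Qe$. We have no bound on the gradients of the $\mathcal S_j$. We therefore move each neighbor to a nearby point with a small gradient, as in the variational principle of Ekeland (1974).

**Lemma 3.1.** *Let $e>0$ satisfy $(\Delta+1)Qe\le\eta$, and fix $i$. For each neighbor $j$ of $i$, let $Y_j$ be either $\{0\}$ or a compact set with $r\mathbb B\subseteq Y_j\subseteq X_s$ on which $\mathcal S_j\le e$. Then*
$$\nabla\mathcal S_i(x)^\top\big(f(x)+D_iw\big)\le-\lambda e\tag{3.1}$$
*for all $x\in X$ with $\mathcal S_i(x)=Qe$, all $f\in\mathcal F_i$, and all $w\in(1-\varepsilon)\sum_jM_{ij}\operatorname{co}Y_j$.*

**Proof.** Define the compact sets
$$Z_j=\{z\in X:\ \mathcal S_j(z)\le e,\ \|\nabla\mathcal S_j(z)\|\le e/h\}.$$
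We first show that
$$(1-\varepsilon)\operatorname{co}Y_j\subseteq\operatorname{co}Z_j.\tag{3.2}$$
For $Y_j=\{0\}$, this follows from (2.2). Otherwise, take $y\in Y_j$ and let $z$ minimize $\mathcal S_j(z)+(e/h)\|z-y\|$ over $X$. The minimum is at most $\mathcal S_j(y)\le e$. Hence $\mathcal S_j(z)\le e$ and $\|z-y\|\le h<r$. The point $z$ is thus interior to $X$, and minimality gives $\|\nabla\mathcal S_j(z)\|\le e/h$.

It follows that $Y_j\subseteq Z_j+h\mathbb B$. Since $r\mathbb B\subseteq Y_j$, every unit vector $\nu$ satisfies
$$\max_{z\in Z_j}\nu^\top z\ \ge\ \max_{y\in Y_j}\nu^\top y-h\ \ge\ (1-\varepsilon)\max_{y\in Y_j}\nu^\top y .$$
This proves (3.2).

Now place subsystem $i$ at $x$, each neighbor $j$ at some $z_j\in Z_j$, and all other subsystems at the origin. At this state, $Qe\le\mathcal B\le(Q+\Delta)e\le\eta$, so (2.1c) applies. The subsystems at the origin contribute nothing to $\mathsf L\mathcal B$, and each neighbor contributes at least $-Ve/h$. Therefore
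$$\nabla\mathcal S_i(x)^\top\Big(f(x)+D_i\sum_jM_{ij}z_j\Big)\le-\lambda Qe+\frac{\Delta Ve}{h}=-\lambda e .$$
The left side is affine in the $z_j$, so the inequality extends to $z_j\in\operatorname{co}Z_j$. Together with (3.2), this gives (3.1). ∎

Iterating Lemma 3.1 produces a growing chain of sets, each invariant against inputs from the previous one. A contract results when the chain nearly stops growing. The next lemma bounds how long this takes. It uses outer parallel bodies, a device from convex approximation (Dudley 1974, Bronshtein & Ivanov 1975).

**Lemma 3.2.** *Let $r\mathbb B\subseteq K^0\subseteq\dots\subseteq K^m\subseteq R\mathbb B$ be compact sets, and let $\operatorname{rank}D\le q$. Then all but at most $J$ indices $\ell<m$ satisfy*
$$(1-2\varepsilon)D\operatorname{co}K^{\ell+1}\subseteq(1-\varepsilon)D\operatorname{co}K^\ell.\tag{3.3}$$

**Proof.** The case $D=0$ is trivial and $J$ increases with $q$, so assume $\operatorname{rank}D=q$. Let $C^\ell$ be the orthogonal projection of $\operatorname{co}K^\ell$ onto $(\ker D)^\perp\cong\mathbb R^q$. If $C^{\ell+1}\subseteq C^\ell+h\mathbb B$, then $C^{\ell+1}\subseteq(1+\varepsilon)C^\ell$. This gives (3.3), because $(1-2\varepsilon)(1+\varepsilon)\le1-\varepsilon$.

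For any other $\ell$, there are $y\in C^{\ell+1}$ and a unit vector $\nu$ with $\nu^\top y>h+\max_{z\in C^\ell}\nu^\top z$. The cap
$$\{y+v:\ \|v\|\le R,\ \nu^\top v\ge R-h\}$$
lies in $C^{\ell+1}+R\mathbb B$ and misses $C^\ell+R\mathbb B$. The caps for different indices are thus disjoint subsets of $2R\mathbb B$.

Let $\omega_q$ be the volume of the unit ball in $\mathbb R^q$, with $\omega_0=1$. Each cap contains a cone of height $h$ and base radius $\sqrt{Rh}$, whose volume is $\omega_{q-1}(Rh)^{(q-1)/2}h/q$. Since $\omega_q\le2\omega_{q-1}$, there are at most $J$ caps. ∎

Given an integer $m\ge1$, we use the levels
$$e_\ell=\frac{\eta\,Q^{\ell-m}}{(\Delta+1)k},\qquad 0\le\ell\le m.$$
Lemma 3.1 applies with $e=e_\ell$ for every $\ell<m$. Two kinds of subsystems must be avoided.

- Call $i$ *heavy* if $\max_{X_0}\mathcal S_i>e_0$. By (2.1a), at most $\eta/e_0=(\Delta+1)kQ^m$ subsystems are heavy.
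- Call $i\in P$ *weak* if $\min_{X_a}\mathcal S_i\le\eta/k$. Fewer than $k$ subsystems are weak. Otherwise, placing $k$ of them at these minimizers and the rest at the origin would violate (2.1b).

For a homogeneous network, put
$$\rho=\frac{|P|}{k+N_0},\qquad\Sigma(K)=a_1\operatorname{co}K+\dots+a_d\operatorname{co}K .$$

**Lemma 3.3.** *Suppose that the network is homogeneous and*
$$\rho\ge(\Delta+2)\big((\Delta+1)Q\big)^m.\tag{3.4}$$
*Then there are compact sets $X_0\subseteq K^0\subseteq\dots\subseteq K^m\subseteq X_s$ such that $K^{\ell+1}$ is invariant for $\dot x=f(x)+Dw$, for every $\ell<m$, every $f\in\mathcal F$ and every constant $w\in(1-\varepsilon)\Sigma(K^\ell)$.*

**Proof.** A subsystem reaches at most $(\Delta+1)^m$ subsystems, itself included, along at most $m$ links. By (3.4),
$$|P|>k-1+\big((\Delta+1)kQ^m+N_0\big)(\Delta+1)^m .$$
Hence some $i^*\in P$ is not weak and cannot be reached within $m$ links from a heavy or incomplete subsystem. Let $I_\ell$ be the set of subsystems that reach $i^*$ within $m-\ell$ links, and define
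$$K^\ell=\{x\in X:\ \mathcal S_i(x)\le e_\ell\text{ for all }i\in I_\ell\}.$$
These sets increase with $\ell$. They contain $X_0$, because $I_0$ has no heavy member. They lie in $X_s$, because $i^*$ is not weak and $e_m\le\eta/k$.

Each $i\in I_{\ell+1}$ is complete, and its neighbors belong to $I_\ell$. Apply Lemma 3.1 with $e=e_\ell$ and $Y_j=K^\ell$. At every point of $K^{\ell+1}$, each active constraint $\mathcal S_i=e_{\ell+1}$ then has a negative derivative. Since $K^{\ell+1}$ is compact and interior to $X$, it is invariant. ∎

We can now state the first main result.

**Theorem 3.4.** *Let a homogeneous network satisfy Assumption 2.3 and admit an additive CBC for $(P,k)$ with decay rate $\lambda$. It has a contract of strength $1-2\varepsilon$, with one common set $K_i=K$, in either of the following cases:*

*(a) Condition (3.4) holds with $m=\lfloor J\rfloor+1$.*

*(b) All maps in $\mathcal F$ are linear, $X_s$ is convex, and (3.4) holds with $m=\lceil R/h\rceil$.*

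*Consequently, if $\rho\ge\rho_0$, there is a contract of strength*
$$1-C\Big(\frac{\ln\ln\rho}{\ln\rho}\Big)^{2/(q+1)}.\tag{3.5}$$
*For linear maps and convex $X_s$, the exponent can be replaced by $1$. The constant $C$ depends only on $q$ and $R/r$, while $\rho_0$ also depends on $\Delta$ and $V/(\lambda r)$.*

**Proof.** Take the chain from Lemma 3.3. It suffices to treat inputs in $\Sigma(K)$, since this set contains the inputs of incomplete subsystems.

(a) As $m>J$, some $\ell<m$ satisfies (3.3). Then
$$(1-2\varepsilon)D\,\Sigma(K^{\ell+1})\subseteq(1-\varepsilon)D\,\Sigma(K^\ell),$$
so $K=K^{\ell+1}$ gives the contract.

(b) Define
$$K=\frac1m\sum_{\ell=1}^m\operatorname{co}K^\ell,\qquad K'=\frac1m\sum_{\ell=0}^{m-1}\operatorname{co}K^\ell .$$
Convexity gives $X_0\subseteq K\subseteq X_s$. Solutions are linear in the pair formed by the initial state and the input. Thus $\operatorname{co}K^{\ell+1}$ inherits the invariance of $K^{\ell+1}$, and $K$ is invariant for inputs in $(1-\varepsilon)\Sigma(K')$. Finally, $K\subseteq K'+(R/m)\mathbb B\subseteq(1+\varepsilon)K'$, so $(1-2\varepsilon)K\subseteq(1-\varepsilon)K'$.

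For the last assertion, put $\varepsilon=(C/2)(\ln\ln\rho/\ln\rho)^\kappa$, with $\kappa=2/(q+1)$ in case (a) and $\kappa=1$ in case (b). Choose $C\ge2$ so large that $m\le1+\ln\rho/(4\ln\ln\rho)$. For large $\rho$, we have $1/\ln\rho\le\varepsilon<1/2$ and $(\Delta+1)Q\le(\ln\rho)^2$. The right side of (3.4) is then at most $(\Delta+2)(\ln\rho)^2\sqrt\rho\le\rho$. ∎

**Remark 3.5.** For a full CBC on a ring, a line or a binary tree, $\rho\ge N/2$. On these topologies, the gap in (3.5) also vanishes whenever $|P|=N$ and $k=o(N)$.

The theorem can also be read as a lower bound on the number of certificates. Suppose that no contract of strength $1-2\varepsilon$ exists and $N_0$ is bounded. Then an additive CBC with $k=1$ and decay rate $\lambda$ protects a number of subsystems that is bounded independently of $N$. Protecting all of them takes $\Omega(N)$ such certificates.

Without homogeneity, the conclusion holds for most of the network.

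**Theorem 3.6.** *Let a network satisfy Assumption 2.3 and admit an additive CBC for $(P,k)$ with $|P|=N$. For every integer $m\ge1$, one can delete at most*
$$\frac{N\Delta J}{m}+(\Delta+2)kQ^m$$
*subsystems, with their links, so that the remaining network has a contract of strength $1-2\varepsilon$. For fixed $\varepsilon$, $\lambda$ and constants in Assumption 2.3, the deleted fraction can be made $O(1/\ln(N/k))$ as $N/k\to\infty$.*

**Proof.** First delete the heavy and weak subsystems, of which there are at most $(\Delta+2)kQ^m$. For each remaining $j$, the sets $K_j^\ell=\{x\in X:\mathcal S_j(x)\le e_\ell\}$ form a chain between $X_0$ and $X_s$.

For each remaining link from $j$ to $i$, apply Lemma 3.2 to this chain and $D_i$. There are at most $N\Delta$ links. Hence, for some $\ell<m$, inclusion (3.3) fails on at most $N\Delta J/m$ of them. Delete the receivers of those links.

Now apply Lemma 3.1 with $e=e_\ell$, taking $Y_j=K_j^\ell$ for surviving neighbors and $Y_j=\{0\}$ for deleted ones. Together with (3.3), it shows that the sets $K_i^{\ell+1}$ form the required contract. The last assertion follows with $m=\lfloor\ln(N/k)/(2\ln Q)\rfloor$. ∎

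## 4 Construction of networks attaining the bound

The exponent in (3.5) came from a volume count. Our second main result shows that it is exact, already for one known model on a directed ring.

**Theorem 4.1.** *For every $q\ge1$, there are sets $X_0,X_a,X\subset\mathbb R^{2q+1}$, a matrix $D$ of rank $q$, and constants $r,R,V,c>0$ with the following property. For every sufficiently large $N$, there is a polynomial map $f$ with $f(0)=0$ such that the ring $\dot x_i=f(x_i)+Dx_{i-1}$, $i\in\mathbb Z/N\mathbb Z$:*

*(i) satisfies Assumption 2.3 with these constants and $\Delta=1$;*

*(ii) has a full additive CBC with $\mathsf L\mathcal B\le-\frac12\mathcal B$ on all of $X^N$;*

*(iii) has no contract of strength $1-c(\ln\ln N/\ln N)^{2/(q+1)}$.*

The construction uses a long list of points, each outside the convex hull of its predecessors. A subsystem that receives one point for a long time emits the next point for a short time. A contract must treat every emitted point as a permanent input. A storage function pays for it only while it is emitted.

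**Proof.** Let $H\ge200$ be an integer, to be chosen at the end, and put $\beta=H^{-4}$.

*Step 1: a convex function.* Choose a maximal family of unit vectors $\nu_0,\dots,\nu_{p-1}\in\mathbb R^q$ whose pairwise inner products are at most $1-\beta$. By maximality, every unit vector has inner product greater than $1-\beta$ with some member. Thus $p\ge2$. Comparing areas of spherical caps gives $p\ge c_q\beta^{-(q-1)/2}$, with $c_q>0$ depending only on $q$. The integer $T=p/\beta$ therefore satisfies
$$T\ge c_qH^{2(q+1)}.\tag{4.1}$$

For $j\ge0$, put $\nu_j=\nu_{j\bmod p}$ and $b_j=1+\beta\lfloor j/p\rfloor$, and define
$$G(\xi)=\sum_{j\ge0}H^j(\nu_j^\top\xi-b_j)_+^2 .$$
The sum is locally finite. The function $G$ is convex, continuously differentiable, and zero on $\mathbb B$. Moreover,
$$G(t\xi)\le G(\xi)\ \ (0\le t\le1),\qquad G(t\xi)\le H^{-2}G(\xi)\ \ (0\le t\le1-\beta).\tag{4.2}$$
The first inequality follows from convexity. For the second, if $t\nu_j^\top\xi>b_j$, then $\nu_j^\top\xi\ge1$, and so
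$$t\nu_j^\top\xi-b_j\le\nu_j^\top\xi-\beta-b_j=\nu_{j+p}^\top\xi-b_{j+p}.$$
Summing gives $G(t\xi)\le H^{-p}G(\xi)$, and $p\ge2$.

Define the points
$$\sigma_j=(b_j+\beta/2)\nu_j,\qquad\gamma_j=(b_j+\beta)\nu_j .$$
The $j$-th term of $G$ gives $G(\sigma_j)\ge H^j\beta^2/4$.

At $\gamma_j$, every term with index $l>j$ vanishes. This is immediate if $b_l\ge b_j+\beta$. If $b_l=b_j$, it follows from $\nu_l^\top\gamma_j\le(1-\beta)(b_j+\beta)\le b_j$. For $l\le j$, we have $\nu_l^\top\gamma_j-b_l\le(j-l+1)\beta$. Hence
$$G(\gamma_j)\le H^j\beta^2\sum_{l\ge0}(l+1)^2H^{-l}\le2H^j\beta^2,$$
and consequently
$$G(\gamma_{j+1})\le8H\,G(\sigma_j).\tag{4.3}$$

*Step 2: the subsystem.* For $0\le j<7T$, use (4.3) to choose pairwise disjoint closed balls $O_j$, centered at $\sigma_j$, on which $G(\gamma_{j+1})<9H\,G(s)$. Choose continuous functions $\psi_j:\mathbb R^q\to[0,1]$, supported in $O_j$, with $\psi_j(\sigma_j)=1$. Put
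$$\Gamma(s)=\sum_{j<7T}\psi_j(s)\gamma_{j+1}.$$
Then $\Gamma(\sigma_j)=\gamma_{j+1}$, $\Gamma(0)=0$ and $\|\Gamma\|\le9$.

On the compact union of the $O_j$, (4.2) gives $G(\Gamma(s))<9H\,G(s)$. Elsewhere $\Gamma=0$, and $G$ vanishes on $\mathbb B$. So there is $\zeta\in(0,\beta/80]$ such that, for all $s$ and $v$,
$$\|v-\Gamma(s)\|\le\zeta\quad\Longrightarrow\quad G(v)\le9H\,G(s).\tag{4.4}$$

Write $x=[s;y;z]\in\mathbb R^q\times\mathbb R^q\times\mathbb R$ and $Dx=[y;0;0]$. Take
$$\begin{aligned}
X_0&=\{\|s\|\le2,\ \|y\|\le2,\ |z|\le\tfrac12\},\\
X_s&=\{\|s\|<8,\ \|y\|<8,\ |z|<2\},\\
X&=\{\|s\|\le9,\ \|y\|\le9,\ |z|\le3\},
\end{aligned}$$
with $X_a=X\setminus X_s$, $r=1/2$ and $R=14$.

Let $\chi(z)=e^{-(z-1/2)^2}$. By the Weierstrass theorem, there is a polynomial map $g(s,z)$ with $g(0,0)=0$ such that $v=g/\chi$ satisfies $\|v(s,z)-\Gamma(s)\|\le\zeta$ on $X$. The subsystem is
$$\begin{aligned}
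\dot s_i&=-s_i+y_{i-1},\\
\dot y_i&=-\big(1+(2z_i-1)(z_i-z_i^3)\big)y_i+g(s_i,z_i),\\
\dot z_i&=z_i-z_i^3 .
\end{aligned}$$
Since $\|g\|\le10$ on $X$, the speed is bounded independently of $H$. This proves (i). In the variable $\xi_i=y_i/\chi(z_i)$, the second equation becomes
$$\dot\xi_i=-\xi_i+v(s_i,z_i).\tag{4.5}$$

*Step 3: the certificate.* Let $I=\{z:|z-\frac12|\le\sqrt{2\beta}\}$. On $I$, we have $z-z^3\ge1/3$. Outside $I$, we have $\chi(z)\le e^{-2\beta}\le1-\beta$.

Choose a nonincreasing, continuously differentiable function $\alpha:\mathbb R\to[2H^{-2},11H^{-2}]$ with $\alpha'=-3$ on $I$ and $\alpha'=0$ outside $(0,1)$. This is possible because its drop across $I$ is $6\sqrt2H^{-2}<9H^{-2}$. Along solutions, $\dot\alpha\le0$ everywhere and $\dot\alpha\le-1$ on $I$. Using the first part of (4.2) on $I$, and the second part elsewhere, we obtain
$$(\alpha/2-\dot\alpha)\,G(\xi)\ge G(\chi(z)\xi)=G(y).\tag{4.6}$$

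Define
$$\mathcal S(x)=G(s)+\alpha(z)G(\xi)+H^{6T}(z^2-1)_+^2 .$$
The derivative of the last term is at most $-4$ times that term. Convexity of $G$ and (4.4)–(4.6) give
$$\begin{aligned}
\mathsf L\,G(s_i)&\le G(y_{i-1})-G(s_i),\\
\mathsf L\big(\alpha G(\xi_i)\big)&\le(\dot\alpha-\alpha)G(\xi_i)+\alpha G(v)\\
&\le-\tfrac12\alpha G(\xi_i)-G(y_i)+\tfrac{99}{H}G(s_i).
\end{aligned}$$
Since $H\ge200$, these add up to the dissipation inequality
$$\mathsf L\mathcal S(x_i)\le-\tfrac12\mathcal S(x_i)+G(y_{i-1})-G(y_i).$$
The supply terms cancel around the ring. Hence $\mathcal B=\sum_i\mathcal S(x_i)$ satisfies $\mathsf L\mathcal B\le-\frac12\mathcal B$ on $X^N$.

It remains to compare the levels. On $X_0$, both $s$ and $\xi$ have norm at most $6$, because $\chi\ge e^{-1}$ there. Only terms with $j<5T$ are active, so
$$\mathcal S\le 2\cdot25\,\frac{H^{5T}}{H-1}\le H^{5T}\quad\text{on }X_0 .$$

If $\|\xi\|\ge8$, some $j\in[6T,6T+p)$ has $\nu_j^\top\xi\ge8(1-\beta)\ge7.5$, while $b_j=7$. Thus $G(\xi)\ge H^{6T}/4$. Every point of $X_a$ has $\|s\|\ge8$, or $\|\xi\|\ge\|y\|\ge8$, or $|z|\ge2$. In each case,
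$$\mathcal S\ge H^{6T-2}/2>H^{6T-3}.$$
Therefore (ii) holds with $\eta=NH^{5T}$, provided that
$$N\le H^{T-3}.\tag{4.7}$$

*Step 4: absence of a contract.* Suppose that $(K_i)$ is a contract of strength $\theta=1-\beta/40$. Let $C_i$ be the projection of $\operatorname{co}K_i$ onto the $y$-coordinates. Then $2\mathbb B\subseteq C_i$, so $\sigma_0\in\theta C_i$ for every $i$.

Assume that $j<7T$ and that $\sigma_j\in\theta C_i$ for every $i$. Then $K_i$ is invariant under the constant input for which $\dot s=-s+\sigma_j$. Start from $[0;0;z_0]\in X_0$, with $0<z_0<1/2$. The solution stays in $K_i\subseteq X$, and $s(t)=(1-e^{-t})\sigma_j$. By (4.5),
$$\Big\|\xi(t)-\int_0^te^{-(t-\tau)}\Gamma(s(\tau))\,d\tau\Big\|\le\zeta .$$
The integral does not depend on $z_0$, and it tends to $\gamma_{j+1}$. Fix $t>0$ at which it is within $\zeta$ of $\gamma_{j+1}$. Then choose $z_0$ so that $z(t)=1/2$. At that time $y=\xi$, so $K_i$ contains a point with
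$$\|y-\gamma_{j+1}\|\le2\zeta.\tag{4.8}$$

It follows that $\gamma_{j+1}\in C_i+2\zeta\mathbb B\subseteq(1+\zeta)C_i$. Since $\|\gamma_{j+1}\|\le9$, the point $\sigma_{j+1}$ is a positive multiple of $\gamma_{j+1}$ by a factor at most $1-\beta/18$. As $(1-\beta/18)(1+\zeta)\le\theta$, we obtain $\sigma_{j+1}\in\theta C_i$ for every $i$.

By induction, (4.8) holds for $j+1=7T$. But $\|\gamma_{7T}\|=8+\beta$, so $K_i$ contains a point with $\|y\|>8$. This contradicts $K_i\subseteq X_s$.

*Step 5: choice of $H$.* Take
$$H=\big\lceil C_q(\ln N/\ln\ln N)^{1/(2q+2)}\big\rceil .$$
For large $N$, we have $H\ge200$ and $\ln H\ge\ln\ln N/(4q+4)$. By (4.1), condition (4.7) then holds if the constant $C_q$ is large enough. Finally,
$$\beta/40=H^{-4}/40\ge c(\ln\ln N/\ln N)^{2/(q+1)}$$
for some $c>0$ depending only on $q$. This proves (iii). ∎

**Remark 4.2.** The regions, the speed bound and the decay rate in Theorem 4.1 do not depend on $N$. The polynomial $f$ and its degree do, and the storage function is not polynomial. Thus (3.5) is sharp over the class covered by Theorem 3.4. We do not claim that it is sharp for each fixed subsystem.

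## 5 Case study: A skew-symmetric ring with noisy data

Skew-symmetric coupling is a standard case in which dissipativity holds at every network size. For $N\ge3$, consider the ring of scalar subsystems
$$\dot x_i=A_ix_i+B_iu_i+w_i,\qquad w_i=\tfrac12(x_{i+1}-x_{i-1}),$$
under a fixed gain $u_i=Fx_i$. Fix $L>1$ and take $X_0=[-1,1]$, $X_s=(-L,L)$ and $X=[-L-1,L+1]$.

Suppose that the data were recorded under this gain and satisfy $\mathcal X_i^1-\mathcal W_i=-\mathcal N_i\ne0$. Write the noise bound as $\Psi_i\Psi_i^\top=\varphi^2\|\mathcal N_i\|^2$, with *noise level* $\varphi\in[0,1)$. A pair $(A,B)$ is then consistent exactly when $|1+A+BF|\le\varphi$. Hence
$$\mathcal F=\{x\mapsto-ax:\ |a-1|\le\varphi\}.$$
Assumption 2.3 holds with $r=1$, $R=L+1$, $V=3R$, $\Delta=2$ and $q=1$.

**Theorem 5.1.** *For this ring, the following statements hold.*

*(i) For every $\varphi<1$ and every $N$, the function $\sum_ix_i^2$ is an additive CBC with $|P|=k=N$ and decay rate $2(1-\varphi)$.*

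*(ii) If $\varphi<1-(L^4-1)^{-1/2}$, then no subsystem ever becomes unsafe from $X_0^N$, for every $N$ and all consistent models.*

*(iii) Fix $\lambda>0$, and let $\varphi_N^*$ be the supremum of the noise levels for which a full additive CBC with decay rate $\lambda$ exists. Then*
$$\varphi_N^*=(1+o(1))\,\ln L\;\frac{\ln\ln N}{\ln N}\qquad(N\to\infty).$$

**Proof.** Let $a=1-\varphi$ be the smallest consistent damping.

(i) The coupling terms cancel in the derivative of $\sum_ix_i^2$. Take $\eta=N$.

(ii) We use exponential weights, in the manner of Combes & Thomas (1973). Fix $j$ and choose $\vartheta>0$ with $\sinh\vartheta=a$. Put $\pi_i=e^{-2\vartheta\operatorname{dist}(i,j)}$, where distance is measured on the ring. Then $|\pi_i-\pi_{i+1}|\le2a\sqrt{\pi_i\pi_{i+1}}$. The function $E=\sum_i\pi_ix_i^2$ therefore satisfies
$$\dot E\le-2aE+\sum_i(\pi_i-\pi_{i+1})x_ix_{i+1}\le0 .$$
Hence
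$$x_j(t)^2\le E(0)\le\sum_{l\in\mathbb Z}e^{-2\vartheta|l|}=\coth\vartheta=\sqrt{1+a^{-2}}<L^2 .$$

(iii) Suppose that a full additive CBC exists. Apply Lemma 3.3 with $\rho=N$, $\varepsilon=1/\ln N$, and
$$m=\Big\lfloor\frac{\ln(N/4)}{\ln(3Q)}\Big\rfloor=(1+o(1))\frac{\ln N}{\ln\ln N}.$$
Let $r_\ell$ be half the length of $\operatorname{co}K^\ell$, so that $\Sigma(K^\ell)=[-r_\ell,r_\ell]$. The closed set $K^{\ell+1}$ contains the limits $\pm(1-\varepsilon)r_\ell/a$ of the solutions with extreme inputs. Thus $r_{\ell+1}\ge(1-\varepsilon)r_\ell/a$. Since $r_0\ge1$ and $r_m<L$,
$$a>(1-\varepsilon)L^{-1/m}\ge1-\varepsilon-\frac{\ln L}{m}.$$
This gives the upper bound on $\varphi_N^*$.

For the lower bound, let $p\ge4$ be the smallest even integer with $L^p>N$. Then $\mathcal B=\sum_ix_i^p$ satisfies (2.1a) and (2.1b) with $\eta=N$ and $k=1$.

On $[0,1]$, the function $t-t^{p-1}$ attains its maximum at $t_p=(p-1)^{-1/(p-2)}$, so it is at most $t_p$. By homogeneity, all real $x,y$ satisfy
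$$|x^{p-1}y-xy^{p-1}|\le t_p(x^p+y^p).$$
This is an estimate of the numerical radius of a rotation in two-dimensional $\ell_p$; compare Martín & Merí (2009). It follows that
$$\mathsf L\mathcal B\le-pa\mathcal B+\frac p2\sum_i\big(x_i^{p-1}x_{i+1}-x_ix_{i+1}^{p-1}\big)\le-p(a-t_p)\mathcal B .$$
So (2.1c) holds whenever
$$\varphi\le1-t_p-\frac\lambda p=(1+o(1))\frac{\ln p}{p}.$$
Since $p=(1+o(1))\ln N/\ln L$, this matches the upper bound. ∎

For $L=2$, the data guarantee the safety of every subsystem up to $\varphi=0.74$, at every network size. Yet, for a fixed decay rate, the noise level at which a single additive CBC can prove this tends to zero. Even powers of degree about $\log_2N$ are asymptotically optimal among all continuously differentiable storage functions.

## 6 Conclusion

We compared additive barrier certificates with worst-case contracts on homogeneous networks of bounded degree, for fixed regions, speed bound and decay rate. When every subsystem must be protected and the number of incomplete subsystems is bounded, the largest possible advantage in coupling strength is of order $(\ln\ln N/\ln N)^{2/(q+1)}$. Within this class, richer storage functions or supply rates cannot restore an advantage that is independent of $N$.

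These bounds are asymptotic, and they do not cover star or fully connected topologies, whose degree grows with $N$. The best rate for a fixed nonlinear polynomial subsystem remains open.
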